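\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cum}{\operatorname{Cum}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\cst}{\mathsf{C}}

\title{Trading Time for Tensor Order:\\ Learning Mixtures of Linear Dynamical Systems\\ Below the Observability Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
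\maketitle

\begin{abstract}
Bakshi, Liu, Moitra and Yau showed how to learn a mixture of partially observed linear dynamical systems from trajectories of length $O(s)$, where $s$ is the observability and controllability index. In their model, length $s$ is needed even for one system. We show that this barrier disappears when the systems are observed in steady state and the Gaussian inputs are replaced by bounded ones, such as random signs. Almost every mixture is then determined by trajectories of length \emph{two}, whatever its hidden dimension. We also give an efficient algorithm. For smoothed mixtures it runs in polynomial time once the length $\ell$ exceeds a constant and the number $m\ell$ of scalar outputs per trajectory is any fixed power of the problem size. The exponent is optimal up to a constant factor: for systems with memory $L$ and $m\ell=L^{\alpha}$, the sample complexity is $L^{\Theta(1/\alpha)}$. The main idea is to carry out the Ho-Kalman algorithm on a tensor power of the system, which can be observable long before the system itself is.
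\end{abstract}

\section{Introduction}

This paper asks how short the trajectories can be when we learn a mixture of linear dynamical systems (LDS's). There are $k$ unknown systems, and the $i$-th one obeys
\begin{equation}\label{eqn:lds}
\begin{split}
x_{t+1}&=A_ix_t+B_iu_t+w_t,\\
y_t&=C_ix_t+D_iu_t+z_t.
\end{split}
\end{equation}
The state $x_t\in\R^n$ is hidden, and $w_t,z_t$ are independent standard Gaussians. A sample consists of $\ell$ consecutive inputs $u_t\in\R^p$ and outputs $y_t\in\R^m$ from one of the systems, with no label. Chen and Poor \cite{CP22} gave the first guarantees, for fully observed systems. Bakshi, Liu, Moitra and Yau \cite{BLMY23} handled partial observations by combining tensor decomposition with the Ho-Kalman algorithm \cite{HK66}. They use $\ell=6(s+1)$, where $s$ is the observability and controllability index, and note that in their model one cannot go below $s$.

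Length is the scarce resource in this problem. A longitudinal study can often enroll many subjects but measure each of them only a few times. Since $s\ge n/m$, a system with many hidden states and few sensors appears to be out of reach, however many subjects there are.

\emph{Can we learn a system from trajectories that are too short to observe it?} There is one reason for hope. A system is usually running before we start to record it, so its first outputs contain its responses to all the earlier, unrecorded inputs. When the inputs are Gaussian these responses merge into a single covariance matrix, and the barrier remains (Proposition~\ref{prop:gaussian}). We show that for bounded inputs they can be pulled apart and put back in order. For stable systems in steady state we prove the following.

\begin{enumerate}
\item[(1)] \textbf{Two steps determine the mixture.} For all $k,n,m,p$ and every bounded input distribution, almost every mixture is identifiable from trajectories of length two (Theorem~\ref{thm:ident}). This holds even with a single input and a single output. One step is not enough.

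\item[(2)] \textbf{Efficient learning is possible far below the observability index.} We give an algorithm that needs only a weak form of observability, which we call \emph{lifted observability} (Theorem~\ref{thm:main}). Every stable mixture meets its requirements after a small random perturbation of the impulse responses (Theorem~\ref{thm:smoothed}). For example, a smoothed scalar system with memory $L$ can be learned in polynomial time from trajectories of length $L^{0.01}$. With $L^{0.01}$ outputs, two steps suffice for one system and three for a mixture. The condition also holds, with no perturbation, for random banks of damped oscillators (Proposition~\ref{prop:osc}).

\item[(3)] \textbf{The tradeoff is tight.} When $m\ell=L^{\alpha}$, our algorithm uses $L^{O(1/\alpha)}$ trajectories. Every estimator needs $L^{\Omega(1/\alpha)}$, regardless of its running time (Theorem~\ref{thm:lower}). So the threshold for polynomial sample complexity is $m\ell=L^{\Omega(1)}$.
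\end{enumerate}

Our approach builds on the link drawn in \cite{BLMY23} between the Ho-Kalman algorithm and tensor decomposition. Both need a certain matrix to have full rank. In control theory one obtains it by stacking more time steps. In tensor decomposition one obtains it by passing to a higher order. In \cite{BLMY23}, tensors separate the components and time reveals the hidden state. We show that tensor order can do the second job too.

\section{Formal Setup and Assumptions}\label{sec:setup}

An LDS is \emph{stable} if $A$ has spectral radius less than one. Its \emph{Markov parameters}, or impulse response, are $G_0=D$ and $G_j=CA^{j-1}B$ for $j\ge1$. We put $G_j=0$ for $j<0$. In \emph{steady state} the system has been running since time $-\infty$, so that
\begin{equation}\label{eqn:steady}
y_t=\sum_{j\ge0}G_ju_{t-j}+\nu_t,
\end{equation}
where $\nu$ is a centered Gaussian process independent of the inputs. Our algorithm uses only this representation.

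\begin{definition}[Steady-State Mixture]
A mixture consists of $k$ systems of the form \eqref{eqn:steady} and weights $\pi_1,\dots,\pi_k\ge\pi_{\min}>0$ that sum to one. To draw a trajectory, choose component $i$ with probability $\pi_i$ and reveal $(u_1,y_1),\dots,(u_\ell,y_\ell)$. The index $i$ and everything before time $1$ stay hidden. Different trajectories are independent. We write $G_{i,j}$ for the Markov parameters of component $i$, and $\EE_i$ for expectation under it.
\end{definition}

The input coordinates $u_{t,a}$ are i.i.d.\ from a known distribution with mean $0$ and variance $1$. Except in Proposition~\ref{prop:gaussian}, this distribution is bounded. Let $c_d$ be its $d$-th cumulant. An integer $r$ is \emph{admissible} if it is odd, $r\ge3$ and $c_{2r}\ne0$. Every bounded distribution has infinitely many admissible $r$ (Fact~\ref{fact:admissible}). For uniformly random signs, $|c_{2r}|$ is a tangent number, so $|c_{2r}|\ge1$ for every $r$.

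Throughout, $\kappa,\Gamma\ge1$ and $\eps,\delta,\gamma,\sigma\in(0,1]$. Algorithms know $k$ and the parameters in the assumptions, and use real arithmetic. The symbol $\cst$ denotes a large absolute constant.

\subsection{Assumptions for Learnability}

Some assumption is needed. For the delay $y_t=u_{t-j}$, the law of a trajectory is the same for all $j\ge\ell$. We start from the usual observability and controllability matrices
\[
O_s=[\,C;\ CA;\ \dots;\ CA^{s-1}\,],\qquad R_s=[\,B,\ AB,\ \dots,\ A^{s-1}B\,],
\]
where semicolons denote vertical stacking.

\begin{definition}[Reads]
Fix a width $h$ and an order $r$. For $j\in\mathbb Z$ and $a\in[p]$, define the \emph{read} $v_{j,a}$ and its \emph{lift} $\phi_{j,a}$ by
\[
v_{j,a}=[\,G_je_a;\ G_{j+1}e_a;\ \dots;\ G_{j+h-1}e_a\,]\in\R^{mh},\qquad \phi_{j,a}=v_{j,a}^{\otimes r}.
\]
For $t\ge0$ and a square-summable array $\beta=(\beta_{j,a})_{j\ge1,\,a\in[p]}$, let
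\[
\Phi_t\beta=\sum_{j\ge1}\sum_{a\in[p]}\beta_{j,a}\,\phi_{j+t,a},\qquad \Phi=\Phi_0 .
\]
\end{definition}

A read is a short piece of the impulse response. For $j\ge1$ it equals $O_hA^{j-1}Be_a$. Consider the system with transition matrix $A^{\otimes r}$ and output matrix $O_h^{\otimes r}$, started in the state $\sum\beta_{j,a}(A^{j-1}Be_a)^{\otimes r}$. Its output after $t$ steps is $\Phi_t\beta$. Our assumption is that its present output approximately controls its future outputs.

\begin{definition}[Lifted Observability]\label{def:obs}
A system is \emph{$(r,h)$-observable} with gain $\Gamma$, slack $\eta$ and horizon $J$ if
\[
\norm{\Phi_t\beta}\le\Gamma^r\norm{\Phi\beta}+\eta^r\norm{\beta}\qquad\text{for all $\beta$ and all $0\le t\le J$.}
\]
\end{definition}

This weakens the observability assumption of \cite{BLMY23}, which says that $O_s$ has rank $n$ and $\sigma_{\max}(O_{2s})/\sigma_n(O_s)\le\kappa$. Indeed, under that assumption $O_sA^t=F_tO_s$ with $\norm{F_t}\le\kappa$ for $t\le s$, and hence with $\norm{F_t}\le\kappa^2$ for $t\le2s$. For $h=s$ we get $\Phi_t=F_t^{\otimes r}\Phi$. So the system is $(r,s)$-observable for every $r$, with gain $\kappa^2$, slack $0$ and horizon $2s$. The point of the new definition is that it can hold when $mh\ll n$.

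\begin{definition}[Joint Non-degeneracy]\label{def:nondeg}
Let $g_i=\vc[G_{i,0},\dots,G_{i,b-1}]$ and $\theta_i=(1,g_i^{\otimes q})$. The mixture is \emph{$(q,b,\gamma)$-non-degenerate} if the matrix $\Theta=[\theta_1,\dots,\theta_k]$ has $\sigma_k(\Theta)\ge\gamma^q$.
\end{definition}

For $q=1$ and $b=s+1$, this follows from the joint non-degeneracy condition of \cite{BLMY23}.

\subsection{Our Results}

We begin with identifiability.

\begin{theorem}[Two Steps Suffice]\label{thm:ident}
Fix a bounded input distribution and any $k,n,m,p\ge1$. The following holds for Lebesgue-almost every choice of $k$ stable systems \eqref{eqn:lds} and all positive weights. Suppose a mixture of at most $k$ stable systems, of any state dimensions, gives the same law to trajectories of length two. Then it has the same weights and the same Markov parameters $(G_j)_{j\ge0}$, up to relabelling.
\end{theorem}

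For symmetric inputs, length one cannot suffice: replacing $B$ by $-B$ does not change the law of $(u_1,y_1)$. Next is our main algorithmic result.

\begin{theorem}[Learning from Short Trajectories]\label{thm:main}
Let $r$ be admissible, and suppose $|u_{t,a}|\le\kappa$ and $|c_{2r}|\ge\kappa^{-r}$. Consider a $(q,b,\gamma)$-non-degenerate mixture in which every component
\begin{itemize}
\item satisfies $\sum_{j}\norm{G_j}_F\le\kappa$ and $\EE\norm{\nu_t}^2\le\kappa^2$, and
\item is $(r,h)$-observable with gain $\Gamma$, horizon $J\ge1$ and slack $\eta\le\eps/(4J\sqrt{mp})$.
\end{itemize}
Let $\ell\ge\max\{3qb,\ h+1+qb\}$, or just $\ell\ge h+1$ if $k=1$. There is an algorithm that uses
\[
\Big(\frac{kmp\,rqbhJ\,\kappa\Gamma}{\gamma\,\pi_{\min}\,\eps\delta}\Big)^{O(r+q)}
\]
trajectories and time and, with probability at least $1-\delta$, returns estimates that after relabelling satisfy
\[
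|\hat\pi_i-\pi_i|\le\eps,\qquad\norm{\hat G_{i,j}-G_{i,j}}_F\le\eps\qquad(i\in[k],\ 0\le j\le J).
\]
\end{theorem}

The horizon $J$ does not appear in the trajectory length. For well-conditioned components, we can take $J=2s$ and apply the ordinary Ho-Kalman algorithm to recover $A_i,B_i,C_i,D_i$ up to similarity (Theorem~\ref{thm:hk}).

Both structural assumptions hold automatically in a smoothed model.

\begin{definition}[Smoothed Mixture]\label{def:smoothed}
Let $L\ge2$ be an integer, called the \emph{memory}, and let $\rho=e^{-1/L}$. An adversary chooses any mixture whose Markov parameters satisfy $\norm{\bar G_{i,j}}_F\le\kappa\rho^j$ and whose noise satisfies $\EE\norm{\nu_t}^2\le\kappa^2$. Its \emph{$\sigma$-smoothing} with cutoff $T_*$ has
\[
G_{i,j}=\bar G_{i,j}+\sigma\rho^jE_{i,j}\quad(0\le j\le T_*),\qquad G_{i,j}=\bar G_{i,j}\quad(j>T_*).
\]
The $E_{i,j}$ are independent matrices of standard Gaussians, drawn once. The weights and the noise are unchanged.
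\end{definition}

The perturbation acts on the impulse response, as additive unmodelled dynamics do. It increases the state dimension by a finite amount when $T_*$ is finite.

\begin{theorem}[Learning Smoothed Mixtures]\label{thm:smoothed}
Fix $\alpha\in(0,1]$ and consider a $\sigma$-smoothed mixture driven by random signs. Put
\[
\Lambda=\frac{kmpL\kappa}{\sigma\pi_{\min}\eps\delta},\qquad M=kpL\log\Lambda .
\]
Assume that $M$ exceeds a constant depending only on $\alpha$, that $T_*\ge\cst L\log\Lambda$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $m\ell\ge M^\alpha$ and $18/\alpha\le\ell\le L$;
\item[(b)] $m\ge M^\alpha$, and either $\ell=3$ and $k\le mp$, or $\ell=2$ and $k=1$.
\end{enumerate}
Then $\Lambda^{O(1/\alpha)}$ trajectories and time suffice to find estimates that after relabelling satisfy
\[
|\hat\pi_i-\pi_i|\le\eps,\qquad\sum_{j\ge0}\norm{\hat G_{i,j}-G_{i,j}}_F\le\eps\qquad(i\in[k]).
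\]
The success probability, over the smoothing, the data and the algorithm, is at least $1-\delta$.
\end{theorem}

The error bound covers the whole impulse response, so it also bounds the $H_\infty$ error. The value of $\sigma$ may be any inverse polynomial. In particular it may be so small that Theorem~\ref{thm:hk}, applied to our output, recovers the matrices of the adversary's own systems whenever they are well-conditioned.

\paragraph{Optimality of the Tradeoff:} The exponent $O(1/\alpha)$ cannot be improved, even for one system.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\alpha\in(0,1/24]$. Let $k=p=1$, let the inputs be random signs, and let the $\nu_t$ be i.i.d.\ $N(0,I_m)$. Let $G$ be the $L^{-1/2}$-smoothing of the zero system, with any cutoff $T_*\ge2L$. If $m\ell\le L^\alpha$, then every estimator that uses at most $L^{1/(16\alpha)}$ trajectories has
\[
\Big(\sum_{j\ge0}\norm{\hat G_j-G_j}_F^2\Big)^{1/2}>\frac1{20}
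\]
with probability $1-o(1)$ as $L\to\infty$.
\end{theorem}

Finally, steady state alone does not remove the classical barrier.

\begin{proposition}[Gaussian Inputs]\label{prop:gaussian}
Suppose the inputs are standard Gaussian and $\ell\le n/m$. For almost every stable system \eqref{eqn:lds} there is another one, with the same dimensions and different Markov parameters, whose steady-state trajectories of length $\ell$ have the same law.
\end{proposition}

\section{Technical Overview}

Start with one system. A block of $h$ consecutive outputs is a sum of all the reads, each multiplied by a different input coordinate, plus Gaussian noise. Its cumulant of order $2r$ is therefore a multiple of $\sum v_{j,a}^{\otimes2r}$. This sum includes reads from arbitrarily late in the impulse response. If we could decompose it, we could chain together overlapping reads, as in shotgun sequencing. This is how we prove Theorem~\ref{thm:ident}.

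For an algorithm, decomposition is unattractive. There are infinitely many reads, their norms tend to zero, and they may be parallel. Instead we regress each lifted read on the previous one. Cumulants give us the matrices
\[
P=\sum\phi_{j,a}\phi_{j,a}^\top,\qquad Q=\sum\phi_{j+1,a}\phi_{j,a}^\top ,
\]
and so we can form the ridge regression matrix $K=Q(P+\lambda I)^{-1}$ without knowing the individual terms. We obtain the first reads by correlating outputs with recorded inputs. Then we apply $K$ repeatedly to generate the others.

The danger is that errors could grow exponentially over these $J$ steps. They do not, because $K$ acts on the coefficients $\beta$ as a contraction followed by a shift. As a result, both the bias and the sampling error accumulate only linearly in $J$. No eigenvalue gap is involved.

Cumulants do not add across the components of a mixture, so we must first find the moments of each component. Our trajectories may be much too short to cluster. However, their last few steps yield a vector whose conditional mean, given the earlier steps, is $\theta_i$. Once Jennrich's algorithm has found the $\theta_i$, any moment of the earlier steps can be unmixed by solving a linear system.

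In the smoothed model we show that each early lifted read is far from the span of all the other non-negligible ones. The difficulty is that neighboring reads share almost all of their randomness. We restrict the reads to a Sidon set of offsets, on which two different reads share at most one random variable.

For the lower bound, a trajectory is a sum of many small independent terms. Its law is determined, up to error $L^{-\Omega(r)}$, by its cumulants of order at most $2r$. When $(m\ell)^{2r}\le\sqrt L$, these carry too few bits to describe the system.

\section{Related Work}

The closest work is \cite{BLMY23}. Our unmixing step extends their sixth-moment identity and, like them, uses Jennrich's algorithm. Rui and Dahleh \cite{RD24} gave another tensor method with explicit rates. Both papers estimate a Markov parameter from an input and an output recorded at the corresponding lag, so the trajectory must be at least as long as that lag. We recover parameters at lags far greater than $\ell$.

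Higher-order statistics have long been used to identify moving average models \cite{GM89,Com92}, from cumulants whose lags span the model order. That the law of a linear form in non-Gaussian variables determines the sizes of its coefficients goes back to Marcinkiewicz \cite{Mar39}. Geiger et al.\ \cite{GZG15} use non-Gaussianity to identify parts of an autoregression with hidden components. Recke et al.\ \cite{RLK26} and Recke and Hansen \cite{RH26} prove identifiability results from steady-state cumulants when the whole state is observed. For hidden Markov models, short windows can identify many more states than there are output symbols \cite{HGKD16,SKLV17}. We are not aware of an earlier polynomial-time guarantee for partially observed LDS's below the observability index.

Several of our tools have known sources. The matrix $K$ resembles extended dynamic mode decomposition \cite{WKR15} with polynomial features, except that we never see the points being regressed. Linear independence of tensor powers of perturbed vectors is the basis of overcomplete tensor methods, and using the Carbery-Wright inequality to prove it is standard \cite{GVX14,BCMV14}. Assembling a sequence from its short pieces is classical \cite{DFS94}. Counting arguments that match moments were used for Gaussian mixtures by Regev and Vijayaraghavan \cite{RV17}.

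\section{Moment Statistics in Steady State}\label{sec:moments}

First consider a single system. Let $Y_t=[y_t;\dots;y_{t+h-1}]$. Write $\cum(Y,Y')$ for the joint cumulant tensor of $r$ copies of $Y$ and $r$ copies of $Y'$, viewed as a square matrix whose rows correspond to the copies of $Y$. Define
\[
P=\Phi\Phi^*,\qquad Q=\Phi_1\Phi^* .
\]

\begin{lemma}[Cumulants of a Window]\label{lem:cumulant}
For admissible $r$,
\[
P=\frac{\cum(Y_1,Y_1)}{c_{2r}}-\sum_{j=1-h}^{0}\sum_{a}\phi_{j,a}\phi_{j,a}^\top,\qquad
Q=\frac{\cum(Y_2,Y_1)}{c_{2r}}-\sum_{j=1-h}^{0}\sum_{a}\phi_{j+1,a}\phi_{j,a}^\top .
\]
The vectors $\phi_{j,a}$ with $j\le1$ depend only on $G_0,\dots,G_h$, and $G_j=\EE[y_{1+j}u_1^\top]$.
\end{lemma}

\begin{proof}
By \eqref{eqn:steady}, up to an independent Gaussian term,
\[
Y_1=\sum_{j\in\mathbb Z}\sum_a u_{1-j,a}\,v_{j,a},\qquad Y_2=\sum_{j\in\mathbb Z}\sum_a u_{1-j,a}\,v_{j+1,a}.
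\]
Both series converge uniformly. Cumulants are multilinear and add over independent summands, and Gaussian cumulants of order above two vanish. So the two cumulant matrices are $c_{2r}\sum\phi_{j,a}\phi_{j,a}^\top$ and $c_{2r}\sum\phi_{j+1,a}\phi_{j,a}^\top$. The terms with $j\ge1$ give $P$ and $Q$, and those with $j\le-h$ vanish. The last sentence follows from the definition of the reads and from \eqref{eqn:steady}.
\end{proof}

Now consider a mixture. Define
\[
Z_t=\vc\big[y_tu_t^\top,\ y_{t+1}u_t^\top,\ \dots,\ y_{t+b-1}u_t^\top\big],\qquad
X_t=\big(1,\ Z_t\otimes Z_{t+b}\otimes\dots\otimes Z_{t+(q-1)b}\big).
\]
The vector $X_t$ is computed from the $qb$ steps that start at time $t$.

\begin{lemma}[Unmixing Identities]\label{lem:unmix}
For every polynomial $F$ in $(u_t,y_t)_{1\le t\le h+1}$,
\[
\EE[X_1\otimes X_{1+qb}\otimes X_{1+2qb}]=\sum_{i}\pi_i\theta_i^{\otimes3},\qquad
\EE[F\,X_{h+2}]=\sum_i\pi_i\,\EE_i[F]\,\theta_i .
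\]
\end{lemma}

\begin{proof}
Fix a component $i$. Let $\mathcal F_t$ be generated by the whole process $\nu$ and the inputs before time $t$. The vector $u_t$ is centered, isotropic, and independent of $\nu$ and of the other inputs. So \eqref{eqn:steady} gives $\EE_i[Z_t\mid\mathcal F_t]=g_i$. Also $Z_t$ is $\mathcal F_{t+b}$-measurable. Taking conditional expectations from the last factor to the first gives $\EE_i[X_t\mid\mathcal F_t]=\theta_i$. Since $X_t$ is $\mathcal F_{t+qb}$-measurable and $F$ is $\mathcal F_{h+2}$-measurable, the same argument proves both identities for component $i$. Now average over $i$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

The algorithm has two stages. We run Algorithm~\ref{algo:unmix} once, to estimate the moments of each component on the first $h+1$ steps. Then we run Algorithm~\ref{algo:lifted} on each component. When $k=1$ the first stage is replaced by taking empirical moments.

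\begin{mdframed}
\begin{algorithm}[Unmixing the Moments]\label{algo:unmix}\mbox{}
\begin{description}
\item[Input:] Trajectories from the mixture, and the parameters $k,q,b,r,h$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Apply Jennrich's algorithm (Theorem~\ref{thm:jennrich}) to the empirical mean of $X_1\otimes X_{1+qb}\otimes X_{1+2qb}$. Call the resulting rank-one terms $\hat T_1,\dots,\hat T_k$.
\item Index the constant coordinate by $0$. Set $\hat\pi_i=\hat T_i(0,0,0)$ and $\hat\theta_i=\hat T_i(\cdot,0,0)/\hat\pi_i$, and let $\hat\Theta=[\hat\theta_1,\dots,\hat\theta_k]$.
\item For each monomial $F$ of degree at most $2r$ in the first $h+1$ steps, let $\hat\mu_F$ be the empirical mean of $FX_{h+2}$. Estimate $\EE_i[F]$ by $(\hat\Theta^\dagger\hat\mu_F)_i/\hat\pi_i$.
\end{enumerate}
\item[Output:] The weights $\hat\pi_i$ and the moment estimates for each component.
\end{description}
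\end{algorithm}
\end{mdframed}

\begin{mdframed}
\begin{algorithm}[Lifted Ho-Kalman]\label{algo:lifted}\mbox{}
\begin{description}
\item[Input:] Moment estimates for one component, and the parameters $r,h,J,\Gamma,\eps$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Convert the moments to cumulants. Substitute into Lemma~\ref{lem:cumulant} to obtain $\hat G_0$, $\hat P$, $\hat Q$ and $\hat\phi_{1,a}$ for $a\in[p]$.
\item Set $\eps_1=\eps/(2\sqrt{mp})$, $\lambda=(\eps_1/\Gamma)^{2r}/J^2$ and $\hat K=\hat Q(\hat P+\lambda I)^{-1}$.
\item For $1\le j\le J$, $c\in[m]$ and $a\in[p]$, let $(\hat G_j)_{c,a}$ be the real $r$-th root of the $(c,c,\dots,c)$ entry of $\hat K^{j-1}\hat\phi_{1,a}$.
\end{enumerate}
\item[Output:] The Markov parameters $\hat G_0,\dots,\hat G_J$.
\end{description}
\end{algorithm}
\end{mdframed}

\section{Analysis}\label{sec:analysis}

In Sections~\ref{sec:recover-moments} and~\ref{sec:recover-markov} we work under the assumptions of Theorem~\ref{thm:main}. A quantity is called \emph{moderate} if it is bounded by an expression of the form given there for the running time. A product of $O(1)$ moderate quantities is moderate.

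\subsection{Recovering the Moments of Each Component}\label{sec:recover-moments}

\begin{lemma}\label{lem:estimates}
Suppose $1/\tau$ is moderate. With a moderate number of trajectories and moderate time, with probability at least $1-\delta$ and after relabelling, the estimates of $\pi_i$, $G_0$, $P$, $Q$ and all $\phi_{1,a}$ have error at most $\tau$ for every component.
\end{lemma}

\begin{proof}
By \eqref{eqn:steady}, every coordinate of $u_t$ or $y_t$ has $L^d$ norm at most $\kappa^2\sqrt p+\kappa\sqrt d$. The algorithm averages a moderate number of monomials, each of degree at most $\max\{6q,2r+2q\}$ and hence of moderate variance. By Chebyshev's inequality and a union bound, a moderate number of trajectories estimates all their means to any inverse-moderate accuracy, with probability $1-\delta/2$.

By Lemmas~\ref{lem:cumulant} and~\ref{lem:unmix}, the algorithm computes the stated quantities exactly when it is given exact means. It remains to check the stability of each step.

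We have $\norm{\theta_i}\le1+\kappa^q$ and $\sigma_k(\Theta)\ge\gamma^q$. So Theorem~\ref{thm:jennrich} recovers the terms $\pi_i\theta_i^{\otimes3}$ to any inverse-moderate accuracy, with probability $1-\delta/2$. Once $\hat\pi_i\ge\pi_{\min}/2$ and $\norm{\hat\Theta-\Theta}\le\gamma^q/2$, division by $\hat\pi_i$ and multiplication by $\hat\Theta^\dagger$ increase errors by a moderate factor.

A cumulant of order $2r$ is a sum of at most $(2r)^{2r}$ terms. Each is a coefficient of size at most $(2r)!$ times a product of moments of total degree $2r$. The other terms in Lemma~\ref{lem:cumulant} are products of at most $2r$ entries of $G_0,\dots,G_h$. All these polynomials have moderate Lipschitz constants within distance one of the true moments.
\end{proof}

\subsection{Recovering the Impulse Response}\label{sec:recover-markov}

Fix a component and let $K=Q(P+\lambda I)^{-1}$. Let $S$ be the shift that sends the basis array indexed by $(j,a)$ to the one indexed by $(j+1,a)$. It is an isometry, and $\Phi_t=\Phi S^t$. The next lemma says that $K$ advances the lifted reads.

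\begin{lemma}[Propagation]\label{lem:propagate}
For $0\le t\le J$,
\[
\norm{K^t\Phi-\Phi_t}\le t\Big(\frac{\Gamma^r\sqrt\lambda}{2}+\eta^r\Big).
\]
\end{lemma}

\begin{proof}
Let $\Pi=\Phi^*(P+\lambda I)^{-1}\Phi$, so that $0\preceq\Pi\preceq I$. Since $Q=\Phi S\Phi^*$, we have $K\Phi=\Phi S\Pi$, and therefore $K^t\Phi=\Phi(S\Pi)^t$. Telescoping gives
\[
\Phi_t-K^t\Phi=\sum_{i=0}^{t-1}\Phi_{t-i}\,(I-\Pi)\,(S\Pi)^i .
\]
The operator $\Phi(I-\Pi)$ equals $\lambda(P+\lambda I)^{-1}\Phi$. Its norm is at most $\max_{x\ge0}\lambda x/(x^2+\lambda)=\sqrt\lambda/2$. Applying Definition~\ref{def:obs} to $(I-\Pi)\beta$ gives
\[
\norm{\Phi_{t-i}(I-\Pi)}\le\Gamma^r\sqrt\lambda/2+\eta^r .
\]
Finally $\norm{S\Pi}\le1$, so each of the $t$ terms satisfies this bound.
\end{proof}

\begin{lemma}[Stability of Powers]\label{lem:powers}
Let $\chi=(1+\norm P/\lambda)^{1/2}$. If $\norm{\hat K-K}\le\tau\le1/(J\chi)$, then for $0\le t\le J$,
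\[
\norm{\hat K^t-K^t}\le2J\chi^2\tau,\qquad\norm{\hat K^t}\le3\chi .
\]
\end{lemma}

\begin{proof}
The matrix $W=(P+\lambda I)^{1/2}$ has condition number at most $\chi$, and $\norm{W^{-1}\Phi}\le1$. Hence
\[
W^{-1}KW=(W^{-1}\Phi)\,S\,(W^{-1}\Phi)^*
\]
has norm at most one. The matrix $W^{-1}\hat KW$ differs from it by at most $\chi\tau$. Their $t$-th powers therefore differ by at most $(1+\chi\tau)^t-1\le2J\chi\tau\le2$. Conjugating back costs a factor of $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\eta\le\eps_1/(2J)$, $r\ge3$ and $J\Gamma^r\sqrt\lambda=\eps_1^r$. Apply Lemma~\ref{lem:propagate} to the basis array indexed by $(1,a)$. This gives
\[
\norm{K^{j-1}\phi_{1,a}-\phi_{j,a}}\le\tfrac12\eps_1^r+\tfrac18\eps_1^r\qquad(1\le j\le J).
\]
Both $\norm P$ and $\norm Q$ are at most $\norm\Phi^2\le(\sum_{j\ge1,a}\norm{v_{j,a}}^2)^r\le(h\kappa^2)^r$. So these norms, $1/\lambda$ and $\chi$ are all moderate. If $\hat P$ and $\hat Q$ have error at most $\tau\le\lambda/2$, then
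\[
\norm{\hat K-K}\le2\tau/\lambda+2\tau\norm Q/\lambda^2 .
\]
By Lemma~\ref{lem:powers}, a small enough inverse-moderate $\tau\le\eps$ in Lemma~\ref{lem:estimates} ensures that $\norm{\hat K^{j-1}\hat\phi_{1,a}-K^{j-1}\phi_{1,a}}\le\frac38\eps_1^r$. Thus every lifted read $\phi_{j,a}$ with $1\le j\le J$ is estimated to within $\eps_1^r$.

The $(c,\dots,c)$ entry of $\phi_{j,a}$ is $(G_j)_{c,a}^r$. For odd $r$ and real $x,y$ we have $|x^{1/r}-y^{1/r}|\le2|x-y|^{1/r}$. So each entry of $\hat G_j$ has error at most $2\eps_1=\eps/\sqrt{mp}$. The bounds for $\hat G_0$ and $\hat\pi_i$ come directly from Lemma~\ref{lem:estimates}. All the matrices have moderate dimension, and the statistics use only the first $\max\{3qb,h+1+qb\}$ steps, or the first $h+1$ if $k=1$.
\end{proof}

\subsection{Establishing Lifted Observability}

Say that a system is \emph{$(T_1,T_2,\zeta)$-isolated} if each $\phi_{j,a}$ with $1\le j\le T_1$ has distance at least $\zeta^r$ from the span of the other $\phi_{j',a'}$ with $1\le j'\le T_2$. Here $T_1\le T_2$.

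\begin{lemma}[Isolation Implies Observability]\label{lem:isolation}
Suppose $\sqrt h\sum_{j\ge1}\rho^{-j/2}\norm{G_j}_F\le R$ and the system is $(T_1,T_2,\zeta)$-isolated. Let $\Gamma=pT_1R/\zeta$. If
\begin{equation}\label{eqn:cutoffs}
R\rho^{T_1/2}\le\eta/2\qquad\text{and}\qquad\Gamma R\rho^{T_2/2}\le\eta/2,
\end{equation}
then the system is $(r,h)$-observable with gain $\Gamma$, slack $\eta$ and any horizon.
\end{lemma}

\begin{proof}
For $T\ge0$ we have $\sum_{j>T,a}\norm{v_{j,a}}^2\le h\sum_{j>T}\norm{G_j}_F^2\le R^2\rho^T$. So the operator with columns $(\phi_{j,a})_{j>T}$ has norm at most $(R\rho^{T/2})^r$.

Fix $(j,a)$ with $j\le T_1$. There is a unit vector that has inner product at least $\zeta^r$ with $\phi_{j,a}$ and is orthogonal to the other lifts up to time $T_2$. Pairing it with $\Phi\beta$ gives
\[
\zeta^r|\beta_{j,a}|\le\norm{\Phi\beta}+(R\rho^{T_2/2})^r\norm\beta .
\]
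Now split $\beta$ into its parts with $j\le T_1$ and $j>T_1$. For every $t\ge0$,
\begin{align*}
\norm{\Phi_t\beta}&\le\sqrt{pT_1}\,(R/\zeta)^r\Big(\norm{\Phi\beta}+(R\rho^{T_2/2})^r\norm\beta\Big)+(R\rho^{T_1/2})^r\norm\beta\\
&\le\Gamma^r\norm{\Phi\beta}+2(\eta/2)^r\norm\beta .\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $X\in\R^d$ have independent Gaussian coordinates with arbitrary means and standard deviations at least $\varsigma$. Let $V$ be a fixed space of symmetric tensors of order $r$, with $\dim V<\binom{d+r-1}{r}$. Then for all $x>0$,
\[
\Pr\big[\operatorname{dist}(X^{\otimes r},V)\le(\varsigma x)^r\big]\le\cst rx .
\]
\end{lemma}

\begin{proof}
Choose a symmetric tensor $f$ of unit norm orthogonal to $V$. The distance is at least $|F|$, where $F=\ip{f,X^{\otimes r}}$. View $F$ as a polynomial in standard Gaussians, and let $\Sigma$ be the covariance of $X$. The Hermite component of $F$ of degree $r$ has squared norm $r!\,\norm{(\Sigma^{1/2})^{\otimes r}f}^2\ge\varsigma^{2r}$. Now apply Theorem~\ref{thm:cw}.
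\end{proof}

\begin{lemma}[Smoothed Reads Are Isolated]\label{lem:sidon}
Let $d=\max\{m,\lceil\sqrt{h/8}\,\rceil\}$. Suppose $\binom{d+r-1}{r}>(r+1)pT_2$ and $T_*\ge T_1+h$. Then with probability at least $1-\delta'$, a $\sigma$-smoothed system is $(T_1,T_2,\zeta)$-isolated for
\[
\zeta=\frac{\sigma\rho^{T_1+h}\,\delta'}{\cst\,r\,p\,T_1}.
\]
\end{lemma}

\begin{proof}
We restrict all the reads to one set of $d$ coordinates. This can only decrease the distances in question.

If $d=m$, keep the first block $G_je_a$ of each read. Different restricted reads then have no random variable in common.

Otherwise $h>8$. Take a \emph{Sidon set} $\mathcal S\subseteq\{0,\dots,h-1\}$ of size $d$, that is, a set in which each nonzero difference occurs at most once. To see that one exists, use Bertrand's postulate to choose a prime $\varpi\in[\sqrt{h/8},\sqrt{h/2}]$. The set $\{2\varpi x+(x^2\bmod\varpi):0\le x<\varpi\}$ is Sidon \cite{ET41}, and so are its subsets. Keep the coordinates $((G_{j+\tau})_{1,a})_{\tau\in\mathcal S}$. Two distinct translates of $\mathcal S$ meet in at most one point, so different restricted reads have at most one random variable in common.

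Fix $(j,a)$ with $j\le T_1$, and let $X$ be its restricted read. Condition on all the perturbations that do not occur in $X$. In both cases, every other restricted read is now confined to a fixed affine line. The $r$-th powers of the points of a line span a space of dimension at most $r+1$. So the other restricted lifts up to time $T_2$ lie in a fixed space of dimension at most $(r+1)pT_2$. The coordinates of $X$ are still independent Gaussians, with standard deviations at least $\sigma\rho^{T_1+h}$. Apply Lemma~\ref{lem:anti} and take a union bound over the $pT_1$ choices of $(j,a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Let $r$ be the least odd integer with $r\ge4/\alpha$, so that $r\le6/\alpha$. Since $M$ is large, $r\le\Lambda$. In case (a), take
\[
q=r,\qquad h=\lfloor\ell/3\rfloor\ge\ell/6,\qquad b=\lfloor\ell/(3r)\rfloor\ge\ell/(6r).
\]
In case (b), take $q=h=b=1$. In both cases $\ell$ is long enough for Theorem~\ref{thm:main}, and $h,b\le L$. We check the other hypotheses, allowing failure probability $\delta/4$ for each of three events.

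\emph{Boundedness.} For each component,
\[
\EE\sum_{j\ge0}\rho^{-j/2}\norm{G_j}_F\le\frac{\kappa+\sqrt{mp}}{1-\rho^{1/2}}\le3L(\kappa+\sqrt{mp}).
\]
By Markov's inequality there is a fixed $R=\Lambda^{O(1)}$, with $R\ge\kappa$, such that with probability $1-\delta/4$ every component has $\sqrt h\sum_{j\ge0}\rho^{-j/2}\norm{G_j}_F\le R$. Let $J=\lceil2L\log(2R/\eps)\rceil$. Then $\sum_{j>J}\norm{G_j}_F\le\eps/2$. Put $\eps'=\eps/(2J+2)$ and $\eta=\eps'/(4J\sqrt{mp})$.

\emph{Lifted observability.} Define in turn $T_1=\lceil2L\log(2R/\eta)\rceil$, then $\zeta$ as in Lemma~\ref{lem:sidon} with $\delta'=\delta/(4k)$, then $\Gamma=pT_1R/\zeta$, and finally $T_2=\lceil2L\log(2\Gamma R/\eta)\rceil$. These satisfy \eqref{eqn:cutoffs}. The quantities $1/\eta$, $\rho^{-T_1-h}$, $1/\zeta$ and $\Gamma$ are all $\Lambda^{O(1)}$. Therefore $T_1+h$ and $T_2$ are $O(L\log\Lambda)$, with absolute implied constants. In particular $T_*\ge T_1+h$ and $pT_2=O(M)$.

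The number $d$ in Lemma~\ref{lem:sidon} satisfies $d^3\ge mh/8\ge M^\alpha/48$. So for large $M$,
\[
\binom{d+r-1}{r}\ge\frac{d^r}{r!}\ge\frac{M^{4/3}}{48^{r/3}\,r!}>(r+1)pT_2 .
\]
With probability $1-\delta/4$ every component is $(T_1,T_2,\zeta)$-isolated. Together with boundedness, Lemma~\ref{lem:isolation} then gives $(r,h)$-observability with gain $\Gamma$ and slack $\eta$.

\emph{Non-degeneracy.} The vectors $g_i\in\R^{mpb}$ are independent. Their coordinates are independent Gaussians with standard deviations at least $\sigma/e$. We claim that $k\le\binom{mpb+q-1}{q}$. In case (b) this is the assumption $k\le mp$. In case (a) it holds for large $M$, because $mpb\ge M^\alpha/(6r)$ and $k\le M$.

Apply Lemma~\ref{lem:anti} with $x=\delta/(4\cst qk)$. With probability $1-\delta/4$, each $g_i^{\otimes q}$ has distance at least $(\sigma x/e)^q$ from the span of the others. A unit vector in $\R^k$ has a coordinate of size at least $k^{-1/2}$. Hence $\sigma_k(\Theta)\ge k^{-1/2}(\sigma x/e)^q\ge\gamma^q$ for some $\gamma=\Lambda^{-O(1)}$.

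Now apply Theorem~\ref{thm:main} with $R,\eps',\delta/4$ in place of $\kappa,\eps,\delta$, and set $\hat G_{i,j}=0$ for $j>J$. The total error is at most $(J+1)\eps'+\eps/2=\eps$. The cost is $\Lambda^{O(r)}=\Lambda^{O(1/\alpha)}$.
\end{proof}

Lifted observability does not rely on the extra states introduced by smoothing. To illustrate this, define a \emph{random oscillator bank} of even order $n$ as follows. Let $A=\rho U$, where $U$ is block diagonal and consists of $n/2$ planar rotations by independent uniform angles. Let $B$ and $C$ have independent $N(0,1/n)$ and $N(0,1)$ entries respectively, and let $D$ be arbitrary. Its classical observability index is at least $n/m$.

\begin{proposition}[Random Oscillator Banks]\label{prop:osc}
Fix $\alpha\in(0,1]$ and $r\ge4/\alpha$. For $\eta\in(0,1]$, put $\Lambda=nmpL/\eta$ and $M=pL\log\Lambda$. Suppose that $h\le L$, that $\min\{n,mh\}\ge M^\alpha$, and that $M$ exceeds a constant depending only on $\alpha$. With probability at least $1-1/M$, a random oscillator bank is $(r,h)$-observable with gain $\Lambda^{O(1)}$, slack $\eta$ and any horizon.
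\end{proposition}

\begin{proof}
For $j\ge1$ we have $\EE\norm{G_j}_F\le\rho^{j-1}\sqrt{mp}$. So with probability $1-1/(2M)$, the first hypothesis of Lemma~\ref{lem:isolation} holds for a fixed $R=\Lambda^{O(1)}$. Choose $T_1,\Gamma,T_2$ as in the preceding proof, but with $\zeta=\rho^{T_1}/2$. Then $\Gamma=\Lambda^{O(1)}$ and $p(T_2+h)=O(M)$. It remains to prove isolation.

We use the standard fact that a quadratic form in Gaussians is within $O(\log M)$ standard deviations of its mean with probability $1-M^{-10}$. We apply it $O(M^2)$ times.

Let $x_{j,a}=U^{j-1}Be_a$ for $1\le j\le T_2+h$. By Hoeffding's inequality, with probability $1-M^{-2}$ we have $|\tr U^t|=O(\sqrt{n\log M})$ for all $1\le t\le T_2+h$. Given $U$, the inner product $\ip{x_{j,a},x_{j',a'}}$ is a quadratic form in $B$. Its mean is $\mathbf 1_{a=a'}\tr(U^{j-j'})/n$ and its variance is at most $2/n$. So the Gram matrix of the $x_{j,a}$ is entrywise within $\mu=O(\log M/\sqrt n)\le1$ of the identity.

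Now fix $U$ and $B$. Let $\tilde v_{j,a}=\rho^{1-j}v_{j,a}$ and $H=\sum_{\tau<h}\rho^{2\tau}\ge\max\{1,h/e^2\}$. For $j,j'\le T_2$,
\[
\ip{\tilde v_{j,a},\tilde v_{j',a'}}=\tr(C\,\Xi\,C^\top),\qquad\text{where }\Xi=\sum_{\tau<h}\rho^{2\tau}x_{j+\tau,a}\,x_{j'+\tau,a'}^\top .
\]
This quadratic form in $C$ has mean $mH\ip{x_{j,a},x_{j',a'}}$. Its variance is at most $2m\norm\Xi_F^2\le2m(4h+h^2\mu^2)$. So the Gram matrix of the vectors $\tilde v_{j,a}/\sqrt{mH}$ is entrywise within $O(M^{-\alpha/2}\log^2M)$ of the identity.

Scale the lifts $\phi_{j,a}$ with $1\le j\le T_2$ to unit norm. In each row of their Gram matrix, the off-diagonal entries have total absolute value at most $O(M)\cdot O(M^{-\alpha/2}\log^2M)^r\le1/2$. The least eigenvalue is therefore at least $1/2$, and $\phi_{j,a}$ has distance at least $\norm{v_{j,a}}^r/\sqrt2$ from the span of the others. For $j\le T_1$ we have $\norm{v_{j,a}}\ge\rho^{T_1}/\sqrt2$, so this distance is at least $\zeta^r$.
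\end{proof}

\subsection{Identifiability from Two Steps}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
We use two properties of the true mixture:
\begin{enumerate}
\item[(i)] the covariance of $(\nu_1,\nu_2)$ is different in different components;
\item[(ii)] within each component, the vectors $\pm G_je_a$ for $j\ge0$ and $a\in[p]$ are all distinct, and in particular nonzero.
\end{enumerate}
Property (i) holds almost everywhere, because $\EE\norm{\nu_t}^2=m+\sum_{j\ge0}\norm{CA^j}_F^2$ is, for each fixed $A$, a nonconstant polynomial in $C$. Property (ii) fails only on the zero sets of countably many polynomial maps. None of these maps is identically zero: take $A=I/2$, $(CB)_{1,a}=3^a$ and $D_{1,a}=5\cdot3^a$.

\emph{Separating the components.} In each component, the law of $(u_1,y_1,y_2)$ is a compactly supported measure convolved with a centered Gaussian. Subtract the characteristic functions of the two mixtures, and group the terms by the covariance $\Sigma$ of this Gaussian. We obtain a finite sum
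\[
\sum_\Sigma e^{-\xi^\top\Sigma\xi/2}\,\widehat{\mu_\Sigma}(\xi)=0,
\]
where each $\mu_\Sigma$ is a compactly supported signed measure.

Take $\xi$ for which the numbers $\xi^\top\Sigma\xi$ are distinct. Suppose some of the functions $t\mapsto\widehat{\mu_\Sigma}(t\xi)$ are not identically zero, and among those pick the one with the least $\xi^\top\Sigma\xi$. All these functions are bounded, so the displayed identity shows that this one is $O(e^{-ct^2})$ for some $c>0$. The projection of $\mu_\Sigma$ along $\xi$ then has a real-analytic density. It also has compact support, so it vanishes, which is a contradiction. Such $\xi$ are dense, and so every $\mu_\Sigma$ is zero.

By (i), the second mixture must use each of the $k$ covariances of the first. It has at most $k$ components, so it uses each exactly once. Matched components therefore have the same weight, and the same law for $(u_1,y_1-\nu_1,y_2-\nu_2)$.

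\emph{Recovering the reads.} Fix a matched pair, and mark the second system with primes. Correlating $y_1$ with $u_1$ gives $G_0'=G_0$. Consider the reads of width two. As in Lemma~\ref{lem:cumulant}, comparing cumulants gives
\[
\sum_{j\ge-1,\,a}\ip{\xi,v_{j,a}}^{2r}=\sum_{j\ge-1,\,a}\ip{\xi,v'_{j,a}}^{2r}
\]
for every $\xi\in\R^{2m}$ and each of the infinitely many admissible $r$. For a summable nonnegative sequence, power sums with unbounded exponents determine the largest term and its multiplicity. By removing those terms and repeating, they determine all the nonzero terms. So the nonzero values $|\ip{\xi,v_{j,a}}|$ and $|\ip{\xi,v'_{j,a}}|$ form the same multiset.

Choose $\xi$ orthogonal to none of the countably many nonzero vectors of the form $v'$ or $v\pm v'$, where $v$ and $v'$ are reads of the two systems. It follows that every nonzero read of the second system equals a read of the first, up to sign.

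\emph{Assembling the reads.} Suppose that $G'_je_a=G_je_a$ for some $j\ge0$. Then $v'_{j,a}$ is nonzero, so it is a read of the first system up to sign. Its first half is $G_je_a$. By (ii), that read is $v_{j,a}$ and the sign is positive. Hence $G'_{j+1}e_a=G_{j+1}e_a$, and the theorem follows by induction.
\end{proof}

\section{Lower Bounds}

\subsection{The Tradeoff Between Length and Sample Size}

We work in the setting of Theorem~\ref{thm:lower}, with $L$ large in terms of $\alpha$. Put
\[
d=m\ell\le L^\alpha,\qquad H=L^{2\alpha},\qquad r=\lfloor1/(4\alpha)\rfloor\ge\max\{6,\ 5/(24\alpha)\}.
\]
Let $v_j\in\R^d$, for $j\ge1$, be the reads of width $\ell$. Subtract from $[y_1;\dots;y_\ell]$ the response to $u_1,\dots,u_\ell$, which involves only $G_0,\dots,G_{\ell-1}$. What remains is
\[
Y=\sum_{j\ge1}u_{1-j}v_j+N(0,I_d),
\]
and it is independent of the recorded inputs. Call its law $\mathcal P_G$.

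Say that $G$ is \emph{typical} if
\[
\sum_j\norm{v_j}<\infty,\qquad\sum_j\norm{v_j}^2\le H,\qquad\max_j\norm{v_j}\le L^{-1/3}.
\]
The first condition holds almost surely. Also $\EE\sum_j\norm{v_j}^2\le d$, and $\EE\sum_j\norm{v_j}^8=O(L(d/L)^4)=o(L^{-8/3})$. By Markov's inequality, $G$ is typical with probability $1-o(1)$.

Let $\mathcal T_i(G)=\sum_{j\ge1}v_j^{\otimes2i}$. Two typical systems lie in the same \emph{cell} if the entries of $\mathcal T_1,\dots,\mathcal T_r$ agree after rounding down to multiples of $L^{-2r}$. There are at most $rd^{2r}\le r\sqrt L$ entries, each of absolute value at most $H$. So the number of cells is $\exp(O(r^2\sqrt L\log L))=e^{o(L)}$.

\begin{lemma}\label{lem:tv}
If $G$ and $G'$ lie in the same cell, then $d_{\mathrm{TV}}(\mathcal P_G,\mathcal P_{G'})\le L^{-r/3}$.
\end{lemma}

\begin{proof}
Write $\mathcal T_i$ and $\mathcal T_i'$ for the tensors of the two systems, and let $\Sigma=I+\mathcal T_1$. Let $F$ and $F'$ be the densities of $\mathcal P_G$ and $\mathcal P_{G'}$ relative to $N(0,\Sigma)$. Each of the two laws is a compactly supported measure convolved with $N(0,I)$, and $\Sigma\succeq I$. So $F$ and $F'$ are square integrable under $N(0,\Sigma)$.

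For $\xi\in\mathbb C^d$, put $\omega=\Sigma^{-1/2}\xi$. Using bilinear products, define
\[
\Psi'(\xi)=\EE_{\mathcal P_{G'}}e^{\omega^\top Y-\xi^\top\xi/2}=e^{-\omega^\top\mathcal T_1\omega/2}\prod_j\cosh(\omega^\top v_j'),
\]
and define $\Psi$ in the same way from $\mathcal P_G$. Let $\xi$ be a complex Gaussian with density proportional to $e^{-\norm\xi^2}$. The Bargmann identity \cite{Bar61} states that
\begin{equation}\label{eqn:bargmann}
\norm{F-F'}_{L^2(N(0,\Sigma))}^2=\EE\,|\Psi(\xi)-\Psi'(\xi)|^2 .
\end{equation}
Indeed, the map $F\mapsto\Psi$ sends the orthonormal Hermite polynomials to the orthonormal monomials. We split the expectation according to whether $\norm\xi>H$.

\emph{Large $\xi$.} Let $\omega_1$ and $\omega_2$ be the real and imaginary parts of $\omega$. Since $|\cosh z|\le e^{(\operatorname{Re}z)^2/2}$,
\[
|\Psi'(\xi)|^2\le\exp\big(\omega_1^\top(\mathcal T_1'-\mathcal T_1)\omega_1+\omega_2^\top\mathcal T_1\omega_2\big)\le\exp\Big(\frac{H}{1+H}\norm\xi^2\Big).
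\]
Here we used $\norm{\mathcal T_1'-\mathcal T_1}\le dL^{-2r}\le1/2$ and $\norm{\mathcal T_1}\le H$. The same bound holds for $\Psi$. Let $\vartheta=1/(2+2H)$, so that $H/(1+H)=1-2\vartheta$. The contribution of $\norm\xi>H$ to \eqref{eqn:bargmann} is at most
\[
4e^{-\vartheta H^2}\,\EE\,e^{(1-\vartheta)\norm\xi^2}=4e^{-\vartheta H^2}\vartheta^{-d}\le4\exp\big(-H/4+\sqrt H\log(4H)\big).
\]
This is smaller than any fixed power of $1/L$.

\emph{Small $\xi$.} Let $\norm\xi\le H$ and $z_j=\omega^\top v_j$. Since $\alpha\le1/24$, we have $|z_j|\le HL^{-1/3}\le L^{-1/4}$ and $\sum_j|z_j|^2\le H^3\le L^{1/4}$. Hence
\begin{equation}\label{eqn:powersum}
|\ip{\mathcal T_i,\omega^{\otimes2i}}|\le\sum_j|z_j|^{2i}\le L^{1/4-(i-1)/2},
\end{equation}
and likewise for $\mathcal T_i'$. We can write $\cosh z=\prod_l(1+\lambda_lz^2)$ with $\lambda_l>0$ and $\sum_l\lambda_l=1/2$. So for $|z|\le1$ we have $\log\cosh z=\sum_{i\ge1}a_iz^{2i}$, where $a_1=1/2$ and $|a_i|\le2^{-i}$. Therefore
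\[
\Psi=\exp\Big(\sum_{i\ge2}a_i\ip{\mathcal T_i,\omega^{\otimes2i}}\Big),\qquad
\frac{\Psi'}{\Psi}=\exp\Big(\sum_{i\ge1}a_i\ip{\mathcal T_i'-\mathcal T_i,\omega^{\otimes2i}}\Big).
\]
By \eqref{eqn:powersum}, $|\Psi|\le e$. For $i\le r$, the definition of a cell gives
\[
|\ip{\mathcal T_i'-\mathcal T_i,\omega^{\otimes2i}}|\le L^{-2r}\norm\omega_1^{2i}\le L^{-2r}(dH^2)^r\le L^{-r}.
\]
For $i>r$, \eqref{eqn:powersum} bounds the same quantity by $2L^{1/4-r/2}$. Thus $|\Psi-\Psi'|=O(L^{1/4-r/2})$.

Combining the two ranges, $d_{\mathrm{TV}}\le\frac12\norm{F-F'}_{L^2}=O(L^{1/4-r/2})$. This is at most $L^{-r/3}$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a representative $G^c$ of each cell $c$. Simulate a trajectory by drawing fresh inputs $u_1,\dots,u_\ell$, computing their response from the true $G_0,\dots,G_{\ell-1}$, and adding an independent draw from $\mathcal P_{G^c}$. Let $\hat G^c$ be the output of the estimator on such trajectories.

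Suppose $G$ lies in cell $c$. By Lemma~\ref{lem:tv}, the real and simulated data sets have total variation distance at most
\[
L^{1/(16\alpha)}L^{-r/3}\le L^{1/(16\alpha)-5/(72\alpha)}=o(1).
\]
So up to $o(1)$, the success probability is at most the probability that some $\hat G^c$ is within $1/20$ of $G$.

Let $g\in\R^L$ consist of the first entries of $G_L,\dots,G_{2L-1}$. For each fixed $c$, the estimate $\hat G^c$ is independent of $g$. The coordinates of $g$ are independent Gaussians with standard deviations at least $e^{-2}L^{-1/2}$, so its density is at most $(e^4L/(2\pi))^{L/2}$. A ball of radius $1/20$ in $\R^L$ has volume at most $(2\pi e/(400L))^{L/2}$. Hence $\hat G^c$ is within $1/20$ of $G$ with probability at most $(e^5/400)^{L/2}\le2^{-L/2}$. A union bound over the $e^{o(L)}$ cells completes the proof.
\end{proof}

\subsection{Gaussian Inputs}

\begin{proof}[Proof of Proposition~\ref{prop:gaussian}]
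A trajectory is a centered Gaussian vector. Its law is determined by $G_j$ and $\EE[y_{t+j}y_t^\top]$ for $0\le j<\ell$. These are $\ell m(m+p)\le n(m+p)$ real-analytic functions on the open set of stable systems, which has dimension $n^2+n(m+p)+mp$. Outside a null set their Jacobian has locally constant rank. By the constant rank theorem, the level set through almost every system contains a manifold of dimension at least $n^2+mp$.

Almost every system is also observable and controllable. The systems of order $n$ with the same Markov parameters are then exactly those similar to it. They form a smooth image of $GL_n$, which cannot contain a manifold of dimension greater than $n^2$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Results Used from the Literature}

\begin{theorem}[Stability of Jennrich's Algorithm; {\cite[Theorem 2.3]{BCMV14}}, \cite{Moi18}]\label{thm:jennrich}
Let $T=\sum_{i=1}^k\pi_i\theta_i^{\otimes3}$, where $\theta_i\in\R^d$, $\norm{\theta_i}\le R$, $\pi_{\min}\le\pi_i\le1$ and $\sigma_k([\theta_1,\dots,\theta_k])\ge\gamma_0$. There is a polynomial $f=\poly(d,R,1/\gamma_0,1/\pi_{\min},1/\tau,1/\delta)$ such that the following holds. Given a tensor within $1/f$ of $T$, Jennrich's algorithm runs in time at most $f$ and, with probability at least $1-\delta$, returns the $k$ terms $\pi_i\theta_i^{\otimes3}$ in some order, each to within $\tau$ in Frobenius norm.
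\end{theorem}

Call a system of order $n$ \emph{well-conditioned}, with parameters $s$ and $\kappa$, if $\sigma_n(O_s),\sigma_n(R_s)\ge1/\kappa$ and $\norm{O_s},\norm{R_{s+1}}\le\kappa$.

\begin{theorem}[Stability of Ho-Kalman; {\cite[Section 5]{OO19}}]\label{thm:hk}
Suppose we are given $G_0,\dots,G_{2s}$ for a well-conditioned system, each to within $\eps^2/\poly(n,s,\kappa)$. The Ho-Kalman algorithm returns $\hat A,\hat B,\hat C,\hat D$ such that, for some invertible $U$,
\[
\max\big\{\norm{A-U^{-1}\hat AU},\ \norm{B-U^{-1}\hat B},\ \norm{C-\hat CU},\ \norm{D-\hat D}\big\}\le\eps .
\]
\end{theorem}

The statement in \cite{OO19} is for the realization given by the singular value decomposition of $O_sR_s$. The nonzero singular values of that matrix lie in $[\kappa^{-2},\kappa^2]$. So the change of basis to $(A,B,C)$ and its inverse have norm at most $\kappa^2$, which gives the form above.

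\begin{theorem}[\cite{CW01}]\label{thm:cw}
If $F$ is a nonzero polynomial of degree at most $r$ in independent standard Gaussians, then $\Pr[\,|F|\le x^r(\EE F^2)^{1/2}\,]\le\cst rx$ for all $x>0$.
\end{theorem}

\subsection{Admissible Orders}

\begin{fact}\label{fact:admissible}
A bounded distribution with variance one has $c_{2r}\ne0$ for infinitely many odd $r$.
\end{fact}

\begin{proof}
The function $f(z)=\EE[e^{zu}]\,\EE[e^{-zu}]$ is entire of order at most one. Near the origin,
\[
\log f(z)-\log f(\mathrm iz)=4\sum_{r\text{ odd}}\frac{c_{2r}z^{2r}}{(2r)!}.
\]
Suppose the right side is a polynomial $g$. It has degree at least two, since $c_2=1$. Then $f(z)=f(\mathrm iz)e^{g(z)}$ on the whole plane. So $f(z)$ and $f(\mathrm iz)$ are entire functions of order at most one with the same zeros. Hadamard's factorization theorem forces $\deg g\le1$, a contradiction.
\end{proof}

\end{document}
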